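# A sharp label-noise threshold for benign overfitting with rectified concave activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Gu (2023) proved benign overfitting of two-layer networks on high-dimensional mixture data for activations that need not be smooth or leaky. They require the slope to be bounded below on the positive axis, and they allow a small unspecified fraction of wrong labels. We determine how far these two conditions can be relaxed for activations $\sigma$ that vanish on the negative axis and are concave and unbounded on the positive axis. The answer depends on one number, $D=\sup_{s>0}\sigma^{-1}(2s)/\sigma^{-1}(s)$.

If $D<\infty$, gradient descent overfits benignly throughout the parameter range of Xu and Gu, even when a fraction $1/(5D)$ of the labels is flipped adversarially. For random flips and more strongly separated classes, the threshold is exactly $2/(2+D)$. Below it, every iterate after initialization overfits benignly. At almost every rate between it and $1/2$, in an explicit regime of width and dimension, the network first generalizes and then has test error at least $1/2-o(1)$ on a window of iterations, while still fitting every label. Finally, for the activation $\log(1+u_+)$ with output scaling $1/m$ at width $m$, strong separation and polynomially large dimension, two wrong labels drive the test error close to $1$ permanently.

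## 1 INTRODUCTION

A network overfits benignly when it fits noisy training labels exactly and still predicts well. For two-layer networks trained by gradient descent on mixture data, the assumptions on the activation have gradually been weakened. Frei et al. (2022) treated smooth, leaky activations. Xu and Gu (2023) dropped both properties, so that a neuron may be switched off on negative inputs. Two restrictions remain in their theorem:

- On positive inputs, the slope of the activation is at least a constant $\gamma>0$.
- The fraction of wrong labels is below a small constant that may depend on $\gamma$.

The first restriction looks like a condition on the speed of optimization, since a flatter activation gives smaller gradients. One might therefore expect an activation such as $\log(1+u_+)$, proposed for practical use by Liu et al. (2019), to train more slowly and generalize equally well. We show that this is false, and that the two restrictions are tied together.

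The reason is as follows. After one step from a small initialization, a correctly labeled sample activates all neurons whose output weight agrees with its label. A mislabeled sample activates only the half of them that it happened to activate initially, because the learned signal keeps the other half off. The logistic loss equalizes margins. Hence, when the neurons of a correct sample output $s$, those of a mislabeled sample must output $2s$. The corresponding coefficients in the weight vectors are $\sigma^{-1}(s)$ and $\sigma^{-1}(2s)$. When their ratio is large, a minority of wrong labels outweighs the correct ones.

Let $D$ be the supremum of this ratio. For rectified, concave, unbounded activations we prove the following.

- **A finite $D$ is necessary and sufficient** for all iterates to tolerate a constant fraction of wrong labels throughout the parameter range of Xu and Gu. Linear growth is not needed.
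- **The threshold for random flips is $2/(2+D)$** under a stronger separation of the classes. The lower bound holds at almost every larger rate below $1/2$, on a window of iterations, in a regime specified in Theorem 3.3.
- **Two wrong labels can reverse the classifier forever.** This happens for the logarithmic activation with output scaling $1/m$, under the stronger separation and in sufficiently high polynomial dimension.

### 1.1 Related Works

The closest work is Xu and Gu (2023), whose model we use. It builds on Chatterji and Long (2021) for linear classifiers and on Frei et al. (2022). Later work on leaky ReLU networks treats KKT points of margin maximization (Frei et al., 2023), moderate dimension under the hinge loss (Karhadkar et al., 2024), and directional convergence on mixtures without label flips (Hashimoto, 2026). ReLU networks on XOR clusters are studied by Xu et al. (2024).

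Harmful overfitting has been proved for convolutional networks (Cao et al., 2022; Kou et al., 2023), for ReLU networks with the hinge loss (George et al., 2023), and by Hashimoto (2026). In those results the activation is homogeneous and the failure comes from a weak signal. In ours the signal is far stronger than the positive results require, and the failure comes from the growth of the activation. We know of no earlier characterization of label-noise tolerance in terms of that growth.

We borrow several ideas. Tracking the coefficients of the samples in the weights follows Cao et al. (2022) and Kou et al. (2023). Xu and Gu (2023) showed that initially active neurons of the correct sign stay active, and George et al. (2023) used initial activations to explain how corrupted points are fitted. The feedback by which a sample with a large margin slows down underlies the loss-ratio bounds of Chatterji and Long (2021) and Frei et al. (2022). We apply this feedback directly to the coefficients, which avoids any lower bound on the slope.

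### 1.2 Basic Notations

We write $[n]=\{1,\dots,n\}$ and $u_+=\max(u,0)$. The expression $a\pm b$ denotes a number in $[a-b,a+b]$. For a sequence, $\Delta x(t)=x(t+1)-x(t)$. The letters $c$ and $K$, without subscripts, denote positive constants that may change from line to line.

## 2 PROBLEM FORMULATION

The network is
$$f_W(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(\langle w_j,x\rangle),\qquad w_j,x\in\mathbb R^p .$$

**Activation.** Let $\mathcal S$ be the class of continuous functions that vanish on $(-\infty,0]$, are concave and unbounded above on $[0,\infty)$, and have right derivative $1$ at $0$. These functions are $1$-Lipschitz and strictly increasing on $[0,\infty)$. We let $\sigma'(u)$ be any number between the two one-sided derivatives at $u$. Write $\varphi=\sigma^{-1}$ on $[0,\infty)$ and define
$$D=\sup_{s>0}\frac{\varphi(2s)}{\varphi(s)}\in[2,\infty],\qquad \eta_\star=\frac{2}{2+D}.$$
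Finiteness of $D$ is the $\Delta_2$ condition on $\varphi$ from the theory of Orlicz spaces. Equivalently, $D$ is the least number with $\sigma(Du)\ge2\sigma(u)$ for all $u>0$. If $\sigma'\ge\gamma$ on $(0,\infty)$, then $\sigma(u+u/\gamma)\ge\sigma(u)+u\ge2\sigma(u)$, so
$$D\le1+1/\gamma. \tag{1}$$

| $\sigma(u)$ for $u\ge0$ | $D$ | $\eta_\star$ |
|---|---|---|
| $u$ | $2$ | $1/2$ |
| $\min(u,\,1+\gamma(u-1))$, $0<\gamma<1$ | $1+1/\gamma$ | $2\gamma/(1+3\gamma)$ |
| $k((1+u)^{1/k}-1)$, $k\ge1$ | $2^k$ | $1/(1+2^{k-1})$ |
| $\log(1+u)$ | $\infty$ | $0$ |

**Initialization.** The vectors $w_j^{(0)}$ are i.i.d. $\mathcal N(0,\omega^2I_p)$. The output weights $a_j\in\{\pm1\}$ are not trained. They are either i.i.d. uniform or *balanced*, meaning that exactly half have each sign. The two layers and the data are independent.

**Data Model.** The samples are i.i.d. of the form $x_i=y_i^\star\mu+z_i$, $i\in[n]$. Here $y_i^\star$ is a uniform sign, and $z_i$ is independent of it, centered and isotropic. We assume
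$$\mathsf P(|\psi(z)-\mathsf E\psi(z)|>r)\le2e^{-r^2/\beta}\quad\text{for all $1$-Lipschitz $\psi$ and all } r>0. \tag{2}$$
This covers Gaussian noise and the log-Sobolev noise of Xu and Gu (see Ledoux, 2001).

The observed labels are $y_i=\chi_iy_i^\star$. Sample $i$ is *clean* if $\chi_i=1$ and *noisy* if $\chi_i=-1$. Under *adversarial flips* of rate $\eta$, the noisy set is any set of at most $\eta n$ samples, and may depend on the data and the initialization. Under *random flips*, each sample is noisy with probability $\eta$, independently of everything else.

**Training.** We run gradient descent with step size $\alpha>0$ on
$$\hat L(W)=\frac1n\sum_{i=1}^n\log\bigl(1+e^{-y_if_W(x_i)}\bigr).$$

**Generalization.** For a fresh clean pair $(x,y)$, let $p_{\mathsf{err}}(W)=\mathsf P(yf_W(x)\le0)$. As in Xu and Gu, a zero output counts as an error.

**Assumption on Parameters.** For $\delta\in(0,1/2)$ and a large constant $C$, the basic assumptions are
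$$\begin{gathered}
n\ge C\log\frac m\delta,\qquad m\ge C\log\frac n\delta,\qquad p\ge C\Bigl(n\|\mu\|^2+n^2\log\frac n\delta\Bigr),\\
\alpha\le\frac1{Cp^2},\qquad 0<\omega\le\frac{\alpha}{\sqrt{mp}},\qquad n\|\mu\|^4\ge Cp\log\frac{nm}\delta .
\end{gathered}\tag{A1}$$
They follow from assumptions (6) and (7) of Xu and Gu. Some results also need the stronger separation
$$\|\mu\|^4\ge Cp\log(nm/\delta). \tag{A2}$$

## 3 MAIN RESULTS

We say that training is *benign* if $\hat L(W^{(t)})\to0$ and, for every $t\ge1$,
$$y_if_{W^{(t)}}(x_i)>0\ \text{ for all }i\in[n],\qquad p_{\mathsf{err}}(W^{(t)})\le\exp\Bigl(-\frac{n\|\mu\|^4}{Cp}\Bigr).$$

**Theorem 3.1 (A finite $D$ suffices).** *Let $\sigma\in\mathcal S$ have $D<\infty$. There is $C=C(\sigma,\beta)$ such that, under (A1) and adversarial flips of rate $\eta\le1/(5D)$, training is benign with probability at least $1-\delta$.*

**Theorem 3.2 (Below the threshold).** *Let $\sigma\in\mathcal S$ and $0\le\eta<\eta_\star$. There is $C=C(\sigma,\beta,\eta)$ such that, under (A1), (A2) and random flips of rate $\eta$, training is benign with probability at least $1-\delta$.*

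For $\eta_\star<\eta<1/2$, the function
$$F(s)=\frac{1-\eta}2\varphi(s)-\frac\eta4\varphi(2s)$$
is positive for small $s>0$ and is negative somewhere. Let $s_\star$ be its first positive zero. We call $\eta$ *regular* if $\varphi$ is differentiable at $s_\star$ and $2s_\star$, and $F'(s_\star)<0$. Almost every $\eta\in(\eta_\star,1/2)$ is regular. For the second and fourth activations in the table, every such $\eta$ is regular. Both facts are proved in Section 5.

**Theorem 3.3 (Above the threshold).** *Fix $\sigma\in\mathcal S$, $\beta$, and a regular $\eta\in(\eta_\star,1/2)$. Use random flips of rate $\eta$, and let $n\to\infty$ with*
$$\frac m{\log n}\to\infty,\quad m\le\sqrt n,\quad \frac{\|\mu\|^4}{mp\log n}\to\infty,\quad \frac{p}{\sqrt m\,n\|\mu\|^2}\to\infty,\quad \alpha p^2\to0,\quad 0<\omega\le\frac\alpha{\sqrt{mp}}. \tag{A3}$$
*Put $s(t)=2m^{-1/2}\log(1+\alpha pt/n)$. There is $\zeta=\zeta(\sigma,\eta)>0$ such that, with probability tending to one, there is an iteration $T$ with $s(T)=s_\star+o(1)$ and the following properties.*

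1. *(Perfect fitting) All training labels are fitted for $1\le t\le(1+2\zeta)T$.*
2. *(Early generalization) For each fixed $s_1<s_\star$, we have $p_{\mathsf{err}}(W^{(t)})=o(1)$ uniformly over $t\ge1$ with $s(t)\le s_1$.*
3. *(Collapse) For all $(1+\zeta)T\le t\le(1+2\zeta)T$, we have $p_{\mathsf{err}}(W^{(t)})\ge1/2-o(1)$. If the output weights are balanced, then $p_{\mathsf{err}}(W^{(t)})=1-o(1)$ on this window.*

For large $n$, (A3) implies (A1) and (A2) with $\delta=1/n$ and any fixed $C$. An admissible choice is $m=2\lceil\log^3n\rceil$, $p=n^3$ and $\|\mu\|^2=n^{7/4}$.

Theorem 3.3 says nothing about the iterates after the window. The next example shows that failure can be permanent.

**Theorem 3.4 (Two wrong labels).** *Let $\sigma(u)=m^{-1/2}\log(1+\sqrt m\,u_+)$. There is $C=C(\beta)$ such that, under (A1), (A2) and $p\ge n^8\|\mu\|^2$, the following holds with probability at least $1-\delta$. If exactly one label in each class is flipped, then for every $t\ge n^{31}/(\alpha p)$ all training labels are fitted, $\hat L(W^{(t)})\le(\alpha pt/n)^{-1/200}$, and*
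$$p_{\mathsf{err}}(W^{(t)})\ge1-\exp\bigl(-\|\mu\|^4/(Cp)\bigr).$$
*If no label is flipped, then $p_{\mathsf{err}}(W^{(t)})\le\exp(-\|\mu\|^4/(Cp))$ for every $t\ge1$.*

This activation belongs to $\mathcal S$ and depends on the width. After rescaling the weights and the step size, the network is $\frac1m\sum_ja_j\log(1+\langle w_j,x\rangle_+)$. One may take $p=n^{20}$ and $\|\mu\|^2=n^{11}$. We have not optimized the exponents.

### 3.1 Comparison with Previous Works

Theorem 3.1 gives the error exponent of Xu and Gu, up to its constant, on their whole parameter range. It includes activations whose slope tends to zero, such as those growing like $u^{1/k}$. We do not give a rate for the training loss in this generality.

An adversary with budget $\eta$ can, with high probability, imitate random flips of any smaller rate. Theorems 3.1 and 3.3 therefore imply the following.

**Corollary 3.1.** *Let $\sigma\in\mathcal S$ have $2<D\le\infty$. Let $\eta_{\mathsf{adv}}$ be the supremum of $0$ and the adversarial rates for which the conclusion of Theorem 3.1 holds with some $C=C(\sigma,\beta,\eta)$. Then*
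$$\frac1{5D}\le\eta_{\mathsf{adv}}\le\frac2{2+D}.$$
*In particular, $\eta_{\mathsf{adv}}>0$ if and only if $D<\infty$.*

Xu and Gu state their conclusion after a polynomial value of $\alpha pt/n$. In the example following Theorem 3.3 we have $\alpha pT/n=\exp(\Theta(\log^{3/2}n))$, so the collapse lies in their range of iterations. Their slope assumption therefore cannot simply be deleted, as $\log(1+u_+)$ shows.

The second activation in the table satisfies all their hypotheses on $\sigma$. Hence their admissible noise rate cannot be raised above $2\gamma/(1+3\gamma)$, even for Gaussian data and random flips.

## 4 ANALYSIS

We express each weight vector through the training samples, show that the coefficients differ by at most a factor of about $D$, and compute the signal carried by each neuron.

Put
$$h=\frac{\alpha p}{n\sqrt m},\qquad q=\frac{\|\mu\|^2}p,\qquad \rho=nq,$$
and let
$$u_{ij}(t)=\langle w_j^{(t)},x_i\rangle,\qquad M_i(t)=y_if_{W^{(t)}}(x_i),\qquad g_i(t)=\frac1{1+e^{M_i(t)}}.$$
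Gradient descent then reads
$$w_j^{(t)}=w_j^{(0)}+\frac{a_j}p\sum_{i=1}^ny_ic_{ij}(t)x_i,\qquad c_{ij}(0)=0,\qquad \Delta c_{ij}=hg_i\sigma'(u_{ij})\in[0,h]. \tag{3}$$

A pair $(i,j)$ is *aligned* if $a_j=y_i$ and *opposed* otherwise. It is *active* at time $t$ if $u_{ij}(t)>0$. It is *seeded* if it is aligned and active at time $0$. We track
$$B(t)=\max_{i,j}c_{ij}(t),\qquad b(t)=\min_{(i,j)\text{ seeded}}c_{ij}(t),\qquad A_j(t)=\frac1n\sum_{i=1}^n\chi_ic_{ij}(t).$$

### 4.1 Good Event

For $0<\kappa\le\varepsilon$, let $\mathcal E(\varepsilon,\kappa)$ be the conjunction of the following statements, for all indices.

- **(E0)** $\rho$, $1/n$ and $1/\|\mu\|$ are at most $\kappa$, and $\sqrt m\,h\le\kappa^2$.
- **(E1)** $\langle x_i,x_k\rangle/p=\mathbf 1_{i=k}\pm\kappa/n$ and $y_i^\star\langle x_i,\mu\rangle=(1\pm\kappa)\|\mu\|^2$.
- **(E2)** $\|w_j^{(0)}\|\le2\alpha/\sqrt m$ and $0<|u_{ij}(0)|\le\kappa\rho h$.
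- **(E3)** For each $i$, each of the four values of $(a_j,\operatorname{sign}u_{ij}(0))$ is taken by $(1/4\pm\varepsilon)m$ neurons.
- **(E4)** For each $j$, each value of $(y_i^\star,\operatorname{sign}u_{ij}(0))$ is taken by $(1/4\pm\kappa)n$ samples. Under random flips, each value of $(y_i,\operatorname{sign}u_{ij}(0))$ is also taken by $((1-\eta)/4\pm\kappa)n$ clean samples and $(\eta/4\pm\kappa)n$ noisy samples.
- **(E5)** If (A2) or (A3) is assumed, $y_i^\star y_k^\star\langle x_i,x_k\rangle=(1\pm\kappa)\|\mu\|^2$ for $i\ne k$.

**Lemma 4.1.** *For every $\varepsilon>0$ there is $C(\varepsilon,\beta)$ such that $\mathsf P(\mathcal E(\varepsilon,\varepsilon))\ge1-\delta$ under (A1), with (A2) added for (E5).*

The proof is in Appendix A. The rest of this section is deterministic. We work on $\mathcal E(\varepsilon,\kappa)$ with $\varepsilon$ sufficiently small. The symbol $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, at a rate depending only on $\sigma$ and $\eta$. In particular, it is uniform in $i$, $j$ and $t$.

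### 4.2 Activation Patterns

A pair that is active at time $0$ has $c_{ij}(1)=(1/2+o(1))h$. Hence $B(t)\ge b(t)\ge h/3$ for $t\ge1$. By (3), (E1) and (E2),
$$|u_{ij}(t)-a_jy_ic_{ij}(t)|\le2\kappa B(t),\qquad t\ge1. \tag{4}$$
Let $t_0=\lceil\varepsilon^{-1/2}\rceil$.

**Lemma 4.2.** *The following hold for every $\sigma\in\mathcal S$.*

*(a) Up to time $t_0$, every increment $\Delta c_{ij}$ is at most $(1/2+o(1))h$, with equality for active pairs. In this period an aligned pair that becomes active stays active, and an opposed pair has $c_{ij}\le(1/2+o(1))h$. Consequently $B(t)$ and $b(t)$ equal $(1/2+o(1))ht$ for $1\le t\le t_0$, and $h=o(b(t))$ for $t\ge t_0$.*

*(b) For $t\ge1$, an opposed pair has $u_{ij}\le2\kappa B$ and $c_{ij}\le2\kappa B+h$.*

*(c) If $(i,j)$ and $(i,j')$ are aligned and $(i,j)$ is active at times $1,\dots,t-1$, then*
$$c_{ij'}(t)\le c_{ij}(t)+4\kappa B(t)+h .$$

*Proof.* (a) We have $B\le ht_0$, so $\sqrt m\,|u_{ij}|=o(1)$. Thus $g_i=1/2+o(1)$, and the slope of an active pair is $1-o(1)$. The error in (4) is $o(h)$. An aligned pair is therefore active once it has received one such increment. An opposed coefficient can increase only while it is $o(h)$.

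(b) The first bound follows from (4). It also follows from (4) that an opposed coefficient can increase only while it is at most $2\kappa B$.

(c) At time $1$ the difference $c_{ij'}-c_{ij}$ is at most $h$. Whenever it exceeds $4\kappa B$, (4) gives $u_{ij'}>u_{ij}>0$, and by concavity the difference does not increase in that step. In any other step it increases by at most $h$. Finally, $B$ is nondecreasing. ∎

### 4.3 Margins and Balance of Coefficients

When $D<\infty$, concavity and $\sigma(Du)\ge2\sigma(u)$ give, for $u>0$, $\xi\in[0,1]$ and integers $k\ge0$,
$$(1+\xi/D)\sigma(u)\le\sigma((1+\xi)u)\le(1+\xi)\sigma(u),\qquad \sigma(D^{-k}u)\le2^{-k}\sigma(u). \tag{5}$$

**Lemma 4.3 (Balance).** *Let $D<\infty$. For all $t\ge1$,*
$$B\le(D+o(1))\,b,\qquad M_i\ge(1/4-o(1))\sqrt m\,\sigma(b)>0,$$
*and every opposed pair has $c_{ij}\le(1+o(1))b$. Moreover, $\hat L(W^{(t)})\to0$.*

*Proof.* Fix $\xi\in(0,1/3)$. For small $\varepsilon$ we prove by induction on $t$ that
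$$c_{ij}\le(1+2\xi)D\,c_{kl}\ \text{ for all seeded }(i,j),(k,l),\qquad B\le(1+3\xi)D\,b. \tag{6}$$
Lemma 4.2(a) gives (6) for $t\le t_0$. Suppose it holds up to some $t\ge t_0$. By (4), seeded pairs have been active at all times up to $t$.

Fix a seeded pair $(i,j)$. By (4) and Lemma 4.2, at time $t$:

- every seeded pair $(i,j')$ has $u_{ij'}=(1+o(1))c_{ij}$;
- every aligned pair $(i,j')$ has $u_{ij'}\le(1+o(1))c_{ij}$;
- every opposed pair $(i,j')$ has $u_{ij'}\le o(1)\,c_{ij}$.

Together with (5) and (E3), this gives
$$\bigl(\tfrac14-o(1)\bigr)\sqrt m\,\sigma(c_{ij})\le M_i\le\bigl(\tfrac12+o(1)\bigr)\sqrt m\,\sigma(c_{ij}). \tag{7}$$

Now take two seeded pairs. If $c_{ij}\ge(1+\xi)Dc_{kl}$, then $\sigma(c_{ij})\ge2(1+\xi/D)\sigma(c_{kl})$. By (7), $M_i>M_k$, so $g_i<g_k$. Also $u_{ij}>u_{kl}>0$, so $\sigma'(u_{ij})\le\sigma'(u_{kl})$. Hence $\Delta c_{ij}\le\Delta c_{kl}$, which preserves the first inequality in (6). Otherwise,
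$$c_{ij}(t+1)\le(1+\xi)Dc_{kl}(t)+h\le(1+2\xi)Dc_{kl}(t).$$
Every sample has a seeded pair. Lemma 4.2(b,c) therefore gives $B\le(1+2\xi)Db+4\kappa B+h$ at time $t+1$. This implies the second inequality in (6). Since $\xi$ was arbitrary, $B\le(D+o(1))b$.

At every $t\ge1$, seeded pairs have $u_{ij}\ge(1-o(1))b$ and opposed pairs have $u_{ij}\le o(1)b$. The margin bound follows from (5) and (E3). In particular, $g_i\le1/2+o(1)$ at all times. The proof of Lemma 4.2(b) then bounds opposed coefficients by $2\kappa B+(1/2+o(1))h\le(1+o(1))b$.

If $b$ were bounded, then $B$ would be bounded. The increments of seeded coefficients would then be bounded below, a contradiction. So $b\to\infty$, and all margins tend to infinity. ∎

### 4.4 Generalization

The sign of $A_j$ determines how neuron $j$ responds to fresh data.

**Lemma 4.4.** *Let $t\ge1$ and $\nu\ge20\kappa$. With probability at least*
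$$1-2m\exp\Bigl(-\frac{\nu^2n\|\mu\|^4}{16\beta p}\Bigr)$$
*over a fresh pair $(x,y)$, the number $a_jy\langle w_j^{(t)},x\rangle$ has the strict sign of $A_j$ for every $j$ with $|A_j|\ge\nu B$.*

*Proof.* By (E2), $|\langle w_j^{(0)},\mu\rangle|\le2\rho h/\|\mu\|\le6\kappa\rho B$. Thus (3) and (E1) give
$$a_j\langle w_j^{(t)},\mu\rangle=\rho(A_j\pm7\kappa B),\qquad \|w_j^{(t)}\|\le\frac{2hn}p+B\sqrt{\frac{2n}p}\le2B\sqrt{\frac np}.$$
A wrong sign therefore requires $|\langle w_j^{(t)},z\rangle|>\nu\rho B/2$. Apply (2) and a union bound. ∎

If all these signs are positive, exactly the neurons with $a_j=y$ fire, and $yf_{W^{(t)}}(x)>0$.

#### 4.4.1 Noisy Samples Use Half of Their Neurons

Under (E5), any pair with $c_{ij}(t)=0$ at a time $t\ge1$ satisfies
$$a_jy_iu_{ij}(t)=\chi_i\rho\,\bigl(A_j(t)\pm4\kappa B(t)\bigr). \tag{8}$$
Define
$$T=\inf\{t\ge1:\ \min_jA_j(t)\le5\kappa B(t)\}.$$

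**Lemma 4.5.** *Assume $D<\infty$, (E5), and random flips of rate $\eta<1/2$.*

*(a) For $t\le T$, every aligned, unseeded pair of a noisy sample has $c_{ij}(t)=0$.*

*(b) We have $T>t_0$. Every aligned pair of a clean sample is active at all $t\ge1$.*

*(c) If $\eta<\eta_\star$, then $T=\infty$ and $A_j\ge cB$ for all $j$ and $t\ge1$, where $c=c(\sigma,\eta)$.*

*Proof.* (a) The preactivation of such a pair is negative at time $0$. By (8) and induction, it stays negative before $T$.

(b) Fix $j$ and $1\le t\le\min(t_0,T)$. If $t\ge2$, then $T>1$, so (8) makes every aligned pair of a clean sample active at time $1$. Lemma 4.2(a) gives the following coefficients, in units of $h/2$ and up to $o(t)$.

| Type of pair | Clean sample | Noisy sample |
|---|---|---|
| seeded | $t$ | $t$ |
| aligned, unseeded | $t-1$ | $0$ |
| opposed, initially active | $1$ | $1$ |
| opposed, initially inactive | $\ge0$ | $\le\min(1,t-1)$ |

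The clean column sums to at least $2t$ and the noisy column to at most $2t$. By (E4),
$$A_j(t)\ge(1-2\eta-o(1))\,ht/4=(1-2\eta-o(1))B(t)/2. \tag{9}$$
Hence $T>t_0$. Aligned pairs of clean samples are active at times $1,\dots,t_0$. For later times, induction with Lemmas 4.2(c) and 4.3 gives $c_{ij}\ge b-4\kappa B-h=(1-o(1))b$ for these pairs. By (4) they stay active.

(c) Let $t_0\le t\le T$. Opposed coefficients are $o(b)$. By (a), (b), (E4) and Lemma 4.3,
$$A_j\ge\frac{1-\eta}2\,b-\frac\eta4\,B-o(b)\ge\Bigl(\frac{1-\eta}2-\frac{\eta D}4-o(1)\Bigr)b.$$
The constant $(1-\eta)/2-\eta D/4$ is positive exactly when $\eta<\eta_\star$. So $T$ cannot be finite. Together with (9), this proves the claim. ∎

## 5 PROOF OF MAIN RESULTS

*Proof of Theorem 3.1.* Choose $\varepsilon$ small in terms of $\sigma$ and work on $\mathcal E(\varepsilon,\varepsilon)$. Lemma 4.3 gives perfect fitting and $\hat L\to0$.

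Fix $j$. At least $(1/4-\varepsilon)n$ samples have $y_i^\star=a_j$ and $u_{ij}(0)>0$. Each of them contributes at least $b$ to $nA_j$ if it is clean. Flipping a sample of true class $a_j$ removes at most one such contribution and adds a term that is at least $-(1+o(1))b$. Flipping a sample of the other class adds a term that is at least $-B$. Since $D\ge2$, either kind of flip costs at most $(D+o(1))b$. Therefore
$$A_j\ge(1/4-\eta D-o(1))\,b\ge b/25\ge B/(50D).$$
Apply Lemma 4.4. The last condition in (A1) absorbs the factor $2m$. ∎

*Proof of Theorem 3.2.* The hypothesis $\eta<\eta_\star$ forces $D<\infty$ and $\eta<1/2$. Choose $\varepsilon$ small in terms of $\sigma$ and $\eta$, and combine Lemmas 4.1, 4.3, 4.5(c) and 4.4. ∎

*Regular rates.* The function $\psi(s)=\varphi(2s)/\varphi(s)$ is locally Lipschitz on $(0,\infty)$, and
$$F(s)=\frac{\eta\varphi(s)}4\Bigl(\frac{2(1-\eta)}\eta-\psi(s)\Bigr).$$
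If $\eta$ is not regular, then either $\varphi$ has a corner at $s_\star$ or $2s_\star$, or $\psi'(s_\star)=0$. A convex function has countably many corners, and the image under $\psi$ of $\{\psi'=0\}$ has measure zero. Since $\psi(s_\star)=2(1-\eta)/\eta$, almost every $\eta$ is regular.

For the logarithm, $\psi(s)=e^s+1$. For the two-slope activation, $s_\star\in(1/2,1)$, and on this interval $\psi(s)=2/\gamma-(1/\gamma-1)/s$. In both cases $\varphi$ is differentiable at $s_\star$ and $2s_\star$, and $\psi'(s_\star)>0$.

Theorem 3.3 is proved in Appendix B. The difficulty is that, when $A_j$ reaches zero, noisy samples start to activate their unused neurons, which works against the imbalance that lowered $A_j$. We show that all neurons of one sign reach zero almost together, and that they overshoot before the loss derivatives can adjust. Theorem 3.4 is proved in Appendix C. There, half of the neurons never respond to the noisy sample aligned with them, so the imbalance persists.

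## 6 CONCLUSION

For rectified concave activations in the high-dimensional mixture model, tolerance to label noise is governed by the doubling constant of the inverse activation. The tolerance has order $1/D$ for adversarial flips. It equals $2/(2+D)$ for random flips under strong separation.

Three questions remain open. (i) Does Theorem 3.2 hold without (A2)? (ii) What is the exact adversarial threshold? (iii) For a fixed activation and a rate above the threshold, how long does the collapse last?

## A PROOF OF LEMMA 4.1

Put $L=\log(n/\delta)$ and $L'=\log(nm/\delta)$. Assumption (A1) gives $\|\mu\|^4\ge C^2nLL'$, and (E0) follows for large $C$.

By (2), $\operatorname{Var}\|z\|\le2\beta$, while $\mathsf E\|z\|^2=p$. Apply (2) to the norm and to linear functionals, conditioning on $z_k$ in the case of $\langle z_i,z_k\rangle$. With probability at least $1-\delta/4$, for all $i\ne k$,
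$$\bigl|\|z_i\|^2-p\bigr|\le K\sqrt{pL},\qquad |\langle z_i,z_k\rangle|\le K\sqrt{pL},\qquad |\langle z_i,\mu\rangle|\le K\|\mu\|\sqrt L, \tag{10}$$
where $K=K(\beta)$. This gives (E1), and (E5) under (A2), with any prescribed constant $\kappa'>0$ in place of $\kappa$ once $C$ is large.

Condition on such data. With probability at least $1-\delta/4$, Gaussian tail bounds give $\|w_j^{(0)}\|\le2\omega\sqrt p$ and
$$0<|u_{ij}(0)|\le K\omega\sqrt{pL'}\le K\rho h\sqrt{L'}/\|\mu\|^2. \tag{11}$$
This proves (E2).

For fixed $i$, the signs of $u_{ij}(0)$ are independent and uniform. Hoeffding's inequality and $m\ge C\log(n/\delta)$ give (E3) with failure probability at most $\delta/4$.

For fixed $j$, the vector $(u_{ij}(0))_i$ can be written as $\omega\sqrt p\,(I+E)^{1/2}\xi$. Here $I+E=(\langle x_i,x_k\rangle/p)_{i,k}$ satisfies $\|E\|\le\kappa'$, and $\xi$ is a standard Gaussian vector independent of the data. We have $\|(I+E)^{1/2}\xi-\xi\|\le\kappa'\|\xi\|$. The signs of the two vectors therefore differ in at most
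$$|\{i:|\xi_i|\le\sqrt{\kappa'}\}|+\kappa'\|\xi\|^2$$
coordinates. This number is $O(\sqrt{\kappa'}\,n)$ except with probability $2e^{-c(\kappa')n}$. Choose $\kappa'$ much smaller than $\varepsilon^2$, and apply Hoeffding's inequality to the counts formed with $\operatorname{sign}\xi_i$. A union bound over $j$, using $n\ge C\log(m/\delta)$, gives (E4) with failure probability at most $\delta/4$. ∎

## B PROOF OF THEOREM 3.3

In this appendix limits are taken as $n\to\infty$, and constants depend only on $\sigma,\eta,\beta$. Let $m_a=|\{j:a_j=a\}|$. Let $N_i$ be the number of seeded pairs of sample $i$. Put $\theta_t=\sqrt m\,ht=\alpha pt/n$.

### B.1 A Finer Good Event

Let $\varepsilon\to0$ sufficiently slowly and put $\kappa=\varepsilon/\sqrt m$. We claim that, with probability tending to one, $\mathcal E(\varepsilon,\kappa)$ holds and
$$\Bigl|\frac1n\sum_{i\text{ noisy},\ (i,j)\text{ seeded}}H(N_i)-\frac\eta4\,\mathsf EH\bigl(\mathrm{Bin}(m_{a_j},\tfrac12)\bigr)\Bigr|\le\frac{K\|H\|_\infty}{\sqrt m} \tag{12}$$
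for all $j$ and all $H:\{0,\dots,m\}\to\mathbb R$ simultaneously.

Assumption (A3) implies $\|\mu\|^2/(mn\log n)\to\infty$. Properties (E0), (E1), (E2) and (E5) now follow from (A3), (10) and (11) with $\delta=1/n$. Property (E3) follows from $m/\log n\to\infty$.

On (E1), the matrix $E$ of Appendix A has $\|E\|_F\le\kappa$. The Kullback–Leibler divergence of $\mathcal N(0,I+E)^{\otimes m}$ from $\mathcal N(0,I)^{\otimes m}$ is thus at most $m\kappa^2=\varepsilon^2$. By Pinsker's inequality, at a cost of $o(1)$ in probability, we may treat the signs of all $u_{ij}(0)$ as independent, uniform, and independent of the labels. Then (E4) follows from Hoeffding's inequality.

For (12), condition on the output weights. The summands, including the indicator that $i$ is noisy and $(i,j)$ is seeded, are i.i.d. with mean
$$\frac\eta4\,\mathsf EH\bigl(1+\mathrm{Bin}(m_{a_j}-1,\tfrac12)\bigr).$$
The law of $1+\mathrm{Bin}(m_a-1,\frac12)$ has density $k\mapsto2k/m_a$ with respect to $\mathrm{Bin}(m_a,\frac12)$. Their total variation distance is therefore at most $m_a^{-1/2}$. By linearity it suffices to treat the $2^{m+1}$ functions $H$ with values $\pm1$. Hoeffding's inequality and a union bound give deviations at most $K\sqrt{m/n}\le K/\sqrt m$. This proves the claim.

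### B.2 Growth of the Margins

Replace $\sigma$ beyond $\varphi(2s_\star)+1$ by its right tangent at that point, of slope $\gamma>0$. The new activation has $D<\infty$ by (1), its inverse is $1/\gamma$-Lipschitz, and $F$ is unchanged on an interval extending beyond $s_\star$.

We will see that $B\le\varphi(2s_\star)+o(1)$ up to time $(1+2\zeta)T$. By (4), the two activations then generate the same iterates and training margins up to that time. Our conclusions about test points use only the signs of preactivations. It is therefore enough to treat the new activation, and Lemma 4.3 gives assertion 1.

Define the nondecreasing quantity
$$\widetilde M_i=\frac1{\sqrt m}\sum_{j:\,a_j=y_i}\sigma(c_{ij}).$$
As long as $B\le\varepsilon^{-1/2}$, (4) and (E2) give $M_i-\widetilde M_i=o(1)$. By (3),
$$\Delta\widetilde M_i=\sqrt m\,h\,g_iR_i,\qquad R_i(t)=\frac1m\sum_{j:\,a_j=y_i}\sigma'(u_{ij}(t))\,\lambda_{ij}(t),$$
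where $\lambda_{ij}(t)$ is the secant slope of $\sigma$ on $[c_{ij}(t),c_{ij}(t+1)]$. Terms with no movement are zero. Seeded pairs are always active, so $\gamma^2/5\le R_i\le1$.

Let $G(M)=M+e^M$, so that $G'(M_i)=1/g_i$. Since $\Delta\widetilde M_i=o(1)$,
$$G(\widetilde M_i(t+1))-G(\widetilde M_i(t))=(1+o(1))\sqrt m\,h\,R_i(t). \tag{13}$$
Sum this identity, and use $\widetilde M_i\ge\gamma\sqrt m\,b/5$ together with Lemma 4.3. We obtain
$$\widetilde M_i(t)=\log(1+\theta_t)+O(1),\qquad B(t)=O\bigl(s(t)+m^{-1/2}\bigr). \tag{14}$$
Since $B$ grows by at most $h$ per step, it never reaches $\varepsilon^{-1/2}$ while $s(t)\le s_\star+1$. Thus (13) and (14) hold throughout that range.

### B.3 Location of the Critical Time

Let $T$ be as in Section 4.4.1. Consider $t_0\le t\le T$ with $s(t)\le s_\star+1$. Here $4\kappa B+h=o(m^{-1/2})$. Lemmas 4.2 and 4.5 give
$$\sigma(c_{ij})=\begin{cases}\sqrt m\,\widetilde M_i/m_{y_i}+o(m^{-1/2}),& i\text{ clean},\ (i,j)\text{ aligned},\\[2pt] \sqrt m\,\widetilde M_i/N_i+o(m^{-1/2}),& i\text{ noisy},\ (i,j)\text{ seeded},\end{cases} \tag{15}$$
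and all other coefficients are $o(m^{-1/2})$. By (14) and (E3), the coefficients in the two cases are $\varphi(s(t))+o(1)$ and $\varphi(2s(t))+o(1)$. Hence, by (E4),
$$A_j(t)=F(s(t))+o(1). \tag{16}$$

Small values of $s(t)$ need a relative bound. By (1), continuing $\sigma$ linearly from a sufficiently small $u_0>0$ gives an activation whose threshold exceeds $\eta$. Its iterates agree with ours while $B\le u_0/2$. By (14) and Lemma 4.5(c), there is thus a fixed $s_0>0$ such that $A_j\ge cB$ while $s(t)\le s_0$.

For $s_0<s_1<s_\star$, the function $F$ is bounded below by a positive constant on $[s_0,s_1]$. By (16), $T$ does not occur while $s(t)\le s_1$, and $A_j\ge c(s_1)B$ in that period. Lemma 4.4 now gives assertion 2.

On the other hand, $F<0$ immediately to the right of $s_\star$, and $s(t)$ moves in steps of size $o(1)$. Therefore (16) forces
$$s(T)=s_\star+o(1).$$

### B.4 Neurons of the Same Sign Arrive Together

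Put
$$\lambda_+=\frac1{\varphi'(s_\star)},\qquad \lambda_-=\frac1{\varphi'(2s_\star)},\qquad r_+=\frac{\lambda_+^2}2,\qquad r_-=\frac{\lambda_-^2}4.$$
We have $T/m>t_0$, because $\theta_T/m\to\infty$ and $\theta_{t_0}\to0$. For $T/m\le t<T$ we also have $s(t)=s_\star+o(1)$.

The one-sided derivatives of a concave function are continuous at every point of differentiability. So (15) gives $R_i(t)=r_{\chi_i}+o(1)$ in this period. The earlier steps contribute only $o(\theta_T)$ to the sum of (13). Therefore
$$e^{\widetilde M_i(T)}=(r_{\chi_i}+o(1))\,\theta_T. \tag{17}$$

Define
$$H(k)=\varphi\Bigl(\frac{\sqrt m\log(r_-\theta_T)}{k}\Bigr)-\varphi(2s_\star)\quad\text{if }|k-m/4|\le\varepsilon m,$$
and $H(k)=0$ otherwise. Then $\|H\|_\infty=o(1)$. Insert (17) into (15), and apply (E4) and the uniform bound (12). This yields
$$A_j(T)=\frac{1-\eta}2\,\varphi\Bigl(\frac{\sqrt m\log(r_+\theta_T)}{m_{a_j}}\Bigr)-\frac\eta4\Bigl[\varphi(2s_\star)+\mathsf EH\bigl(\mathrm{Bin}(m_{a_j},\tfrac12)\bigr)\Bigr]+o(m^{-1/2}),$$
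where the expectation is over the binomial variable only.

The main term depends on $j$ only through $m_{a_j}$. By the definition of $T$, some neuron $j_0$ has $A_{j_0}(T)\le5\kappa B=o(m^{-1/2})$. Consequently,
$$A_j(T)\le o(m^{-1/2})\quad\text{for all }j\in J:=\{j:\ m_{a_j}=m_{a_{j_0}}\}. \tag{18}$$
The set $J$ contains all neurons of sign $a_{j_0}$. For balanced output weights it contains all neurons.

### B.5 Overshoot

Let $0<\zeta\le1/2$ and $T\le t\le(1+2\zeta)T$. By (13), (17), the bound $R_i\le1$ and the monotonicity of $\widetilde M_i$,
$$\frac{1-o(1)}{(r_{\chi_i}+2\zeta)\theta_T}\le g_i(t)\le\frac{1+o(1)}{r_{\chi_i}\theta_T}.$$
These bounds hold whichever new pairs become active.

Since $hT/\theta_T=m^{-1/2}$, every coefficient moves by $O(m^{-1/2})$ in this period. This proves the bound $B\le\varphi(2s_\star)+o(1)$ promised in Section B.2. It also shows that the slopes of the two kinds of pairs in (15) remain $\lambda_++o(1)$ and $\lambda_-+o(1)$.

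Newly activated pairs of noisy samples can only decrease $A_j$. Opposed pairs contribute $o(m^{-1/2})$ in total. Hence
$$A_j(t)-A_j(T)\le\frac{t-T}{T\sqrt m}\left[\frac{(1-\eta)\lambda_+}{2r_+}-\frac{\eta\lambda_-}{4(r_-+2\zeta)}\right]+o(m^{-1/2}).$$
At $\zeta=0$ the bracket equals $(1-\eta)/\lambda_+-\eta/\lambda_-=2F'(s_\star)<0$. Fix $\zeta>0$ small enough that it remains negative. By (18),
$$A_j(t)\le-c/\sqrt m\qquad\text{for } j\in J\text{ and }(1+\zeta)T\le t\le(1+2\zeta)T.$$

Apply Lemma 4.4 with $\nu$ a small constant times $m^{-1/2}$. By (A3), with probability $1-o(1)$ a fresh pair satisfies $a_jy\langle w_j^{(t)},x\rangle<0$ for all $j\in J$. If $y=a_{j_0}$, no neuron of sign $y$ fires, so $yf_{W^{(t)}}(x)\le0$. If $J=[m]$, exactly the neurons of sign $-y$ fire, so $yf_{W^{(t)}}(x)<0$ for either label. This proves assertion 3. ∎

## C PROOF OF THEOREM 3.4

We work on $\mathcal E(\varepsilon,\varepsilon)$, whose definition does not involve the activation. In Sections C.1–C.3, $c$ and $K$ are absolute constants. We take $\varepsilon$ small compared with them, so $n\ge1/\varepsilon$ is large.

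Multiply $w_j$, $u_{ij}$, $c_{ij}$ and $h$ by $\sqrt m$, keeping their names. Then $h=\alpha p/n\le\varepsilon^2$, equation (3) holds with the activation $\log(1+u_+)$, and
$$M_i=\frac1m\sum_ja_jy_i\log\bigl(1+(u_{ij})_+\bigr).$$
Put
$$\theta=ht,\qquad \tau_i(t)=h\sum_{t'<t}g_i(t')\le\theta,\qquad U(\tau)=\min(\tau,\sqrt\tau).$$
With $v_{ij}=a_jy_iu_{ij}$ we have
$$v_{ij}(t)=v_{ij}(0)+\sum_k\Gamma_{ik}c_{kj}(t),\qquad \Gamma_{ii}=1\pm\varepsilon,\qquad \Gamma_{ik}=\chi_i\chi_kq(1\pm\varepsilon)\quad(k\ne i). \tag{19}$$

### C.1 Basic Bounds

Suppose one label in each class is flipped. Each neuron $j$ is then aligned with one noisy sample and opposed to the other. Call their coefficients $P_j$ and $P_j'$, respectively. Let $Q_j=\sum_{k\text{ clean}}c_{kj}$.

A neuron is *exposed* if its aligned noisy pair is seeded, and *sheltered* otherwise. By (E3), each sign has $(1/4\pm\varepsilon)m$ neurons of each kind.

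For $t\ge1$, (E4) gives $Q_j\ge nh/5$, so $|v_{ij}(0)|\le5\varepsilon qQ_j$. By (19), $P_j'$ can increase only while $P_j'\le2qQ_j$. Thus $P_j'\le2qQ_j+h\le7\varepsilon Q_j$. Substituting into (19) gives, for $t\ge1$,
$$0.9P_j-2qQ_j\le v_{ij}\le2P_j-qQ_j/2\qquad(i\text{ noisy, aligned}), \tag{20}$$
$$v_{ij}\ge qP_j/2-2qQ_j\qquad(i\text{ noisy, opposed}), \tag{21}$$
$$(c_{kj}+qQ_j)/2-2qP_j\le v_{kj}\le2(c_{kj}+qQ_j)\qquad(k\text{ clean}). \tag{22}$$

**Sheltered neurons.** By (20) and induction, $P_j=0$ forever on a sheltered neuron. By (22), $v_{kj}>0$ there for every clean $k$ and $t\ge1$.

If such a pair $(k,j)$ is aligned, (22) also gives $c_{kj}\le2u_{kj}$ and $u_{kj}(t')\le4u_{kj}(t)$ for $1\le t'\le t$. Summing $\Delta\tau_k=(1+u_{kj})\Delta c_{kj}$ yields $\tau_k\le h+2u_{kj}(1+4u_{kj})$. Hence
$$1+\tau_k\le8(1+u_{kj})^2\qquad(k\text{ clean},\ j\text{ sheltered and aligned}). \tag{23}$$

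**A growth bound.** Let $Y\ge0$. Suppose that, at every time before $t$ at which $c_{ij}>Y$, the slope of the pair is at most $4/(1+c_{ij})$. Then
$$c_{ij}(t)\le Y+4U(\tau_i(t)). \tag{24}$$
For $\tau_i\le1$ this follows from $c_{ij}\le\tau_i$. In general, $c_{ij}^2$ grows by at most $8\Delta\tau_i$ per step after $c_{ij}$ has passed $Y$. So $c_{ij}^2\le(Y+1)^2+8\tau_i$, which gives (24) for $\tau_i\ge1$.

For a clean sample, take $Y=8qP_j(t)$. If $c_{kj}>Y$, then $v_{kj}\ge c_{kj}/4$ by (22). The slope condition follows, whether the pair is aligned or opposed. Therefore
$$c_{kj}\le8qP_j+4U(\tau_k)\qquad(k\text{ clean, all }j). \tag{25}$$

### C.2 The Induction

We claim that for every $t\ge1$ and every exposed neuron $j$:

- **(H1)** its aligned noisy pair has $u_{ij}\ge P_j/2>0$;
- **(H2)** each clean sample $k$ has $v_{kj}>0$ if $(k,j)$ is aligned, and $v_{kj}\ge-1$ if it is opposed.

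At $t=1$ we have $h/3\le P_j\le h$ and $nh/5\le Q_j\le nh$. Both claims then follow from (20) and (22).

Assume the claims at times $1,\dots,t$. Steps 1 and 2 use them only at times before the time being estimated, so their conclusions hold at all times $1,\dots,t+1$.

**Step 1: a lower bound for the noisy samples.** Let $j$ be exposed, with aligned noisy sample $i$. By (H1) and (24) with $Y=0$, we have $P_j\le4U(\tau_i)$. By (H1) and (20), all earlier slopes of this pair are at least $1/(2+2P_j)$. Thus $\tau_i\le2P_j(1+P_j)$, and
$$U(\tau_i)/4\le P_j\le4U(\tau_i).$$
With (25) and the bound on $P_j'$, this shows that every coefficient is at most $KU(\theta)$. So is every $|u_{ij}|$. Each sample has at most $(1/2+2\varepsilon)m$ aligned neurons, whence
$$g_k\ge c(1+\theta)^{-0.26}\quad\text{for every sample }k. \tag{26}$$

Only exposed neurons contribute positively to the margin of a noisy sample. Hence $M_i\le(1/4+\varepsilon)\log(1+8U(\tau_i))$, and $g_i\ge c(1+\tau_i)^{-1/8-\varepsilon}$. Summing $h=\Delta\tau_i/g_i$ gives $\theta\le K\tau_i(1+\tau_i)^{1/8+\varepsilon}$. Since $8/9>0.888$,
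$$P_j\ge c\min(\theta,\theta^{0.444})\qquad(j\text{ exposed}). \tag{27}$$

**Step 2: an upper bound for the clean samples.** Fix a clean $k$ and put $\nu=1/4-\varepsilon$. At times $1,\dots,t$, let $\bar\lambda\in(0,1]$ be the average of $1/(1+u_{kj})$ over the exposed neurons aligned with $k$. By (H2), opposed neurons subtract at most $\log2$ from $M_k$. Then (23) and the arithmetic–geometric mean inequality give
$$e^{M_k}\ge c\,(1+\tau_k)^{\nu/2}\,\bar\lambda^{-\nu}.$$
Moreover, the sum of $\bar\lambda\,\Delta\tau_k$ over earlier positive times is at most $\max_jc_{kj}\le K\sqrt\theta$.

Suppose the current value of $\tau_k$ is $\tau\ge1$. Let $I$ be the set of earlier times at which $\tau_k\ge\tau/2$. Then $\sum_I\Delta\tau_k\ge\tau/2-h\ge\tau/4$. By Jensen's inequality,
$$\theta\ge\sum_Ie^{M_k}\Delta\tau_k\ge c\,\tau^{\nu/2}\,\frac{(\sum_I\Delta\tau_k)^{1+\nu}}{(\sum_I\bar\lambda\,\Delta\tau_k)^{\nu}}\ge c\,\tau^{1+3\nu/2}\,\theta^{-\nu/2}.$$
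The exponent $(1+\nu/2)/(1+3\nu/2)$ tends to $9/11<0.82$ as $\varepsilon\to0$. Together with $\tau_k\le\theta$, this gives
$$U(\tau_k)\le K\min(\theta,\theta^{0.41}). \tag{28}$$
Combining (25), (27) and (28), we obtain
$$Q_j\le\bigl(8\rho+Kn(1+\theta)^{-0.034}\bigr)P_j\qquad(j\text{ exposed}). \tag{29}$$
In particular, $Q_j\le P_j/10$ when $\theta\ge n^{30}$.

**Step 3: closing the induction.** By (29), $qQ_j\le K\rho P_j$ at time $t+1$. So (20) gives (H1).

By (19), the only negative contribution to $\Delta v_{kj}(t)$ for a clean $k$ has size at most $2q(\Delta P_j+\Delta P_j')$. We claim that
$$2q(\Delta P_j+\Delta P_j')\le hg_k/10. \tag{30}$$

- If $\theta\le n^{30}$, the left side is at most $4n^{-8}h$, while (26) gives $g_k\ge cn^{-7.8}$.
- If $\theta>n^{30}$, then (21) and $Q_j\le P_j/10$ give $\Delta P_j'=0$. Also $\Delta P_j\le2h/P_j\le Kh\theta^{-0.444}$ by (H1) and (27). Compare this with (26).

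This proves (30). If $0<u_{kj}\le1$, the sample's own term in $\Delta v_{kj}$ is at least $(1-\varepsilon)hg_k/2$, so $v_{kj}$ increases. In every case $v_{kj}$ decreases by at most $1/10$. Thus an aligned pair cannot leave $v_{kj}>0$, and an opposed pair cannot leave $v_{kj}\ge-1$. This proves (H2) at time $t+1$.

### C.3 Training Loss

From now on let $\theta\ge n^{30}$, that is, $t\ge n^{31}/(\alpha p)$. We have shown
$$P_j\ge c\theta^{0.444},\quad Q_j\le P_j/10\quad(j\text{ exposed});\qquad P_j=0,\quad Q_j\le Kn\theta^{0.41}\quad(j\text{ sheltered}). \tag{31}$$

For a clean sample, (26) gives $\tau_k\ge c\theta^{0.74}$. Then (23) and (H2) give $M_k\ge0.09\log\theta-K$.

For a noisy sample, (21) shows that the exposed opposed neurons are off. It also shows that the sheltered opposed neurons have preactivation at most $K\rho\theta^{0.41}$. By (H1),
$$M_i\ge\bigl[0.444(\tfrac14-\varepsilon)-0.41(\tfrac14+\varepsilon)\bigr]\log\theta-K.$$
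Every margin is therefore at least $(\log\theta)/200$. This proves perfect fitting and the bound on the loss.

### C.4 Test Error

By (2), (E1), (E2) and (A2), a fresh pair $(x,y)$ satisfies
$$\frac q2\le\frac{yy_i^\star\langle x,x_i\rangle}p\le\frac{3q}2\quad\text{for all }i,\qquad |\langle w_j^{(0)},x\rangle|\le\frac{\rho h}{20}\le\frac{qQ_j}4\quad\text{for all }j, \tag{32}$$
except with probability at most $2(n+m)e^{-c(\beta)\|\mu\|^4/p}\le e^{-\|\mu\|^4/(Cp)}$. On this event, (3) gives
$$a_jy\langle w_j^{(t)},x\rangle\le2qQ_j-qP_j/2.$$
By (31), it follows that:

- exposed neurons of sign $y$ are off;
- sheltered neurons of sign $y$ have preactivation at most $X:=K\rho\theta^{0.41}\le\theta$;
- exposed neurons of sign $-y$ have preactivation at least $cq\theta^{0.444}\ge ZX$, where $Z=\theta^{1/2000}$.

The last inequality uses $n\le\theta^{1/30}$ and $0.034-1/30>1/2000$. The remaining neurons contribute nonpositively to the test margin. Hence
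$$yf_{W^{(t)}}(x)\le(\tfrac14+\varepsilon)\log(1+X)-(\tfrac14-\varepsilon)\log(1+ZX).$$
If $X\le1$, then $1+ZX\ge(1+X)^2$, and the right side is negative. If $X>1$, then $1+ZX\ge Z(1+X)/2$, and the right side is at most
$$2\varepsilon\log(1+\theta)-\tfrac15\log(Z/2)<0.$$
So every test point satisfying (32) is misclassified, at every $t\ge n^{31}/(\alpha p)$.

Finally, suppose no label is flipped. We still have $Q_j\ge nh/5$ for $t\ge1$, and (32) gives $a_jy\langle w_j^{(t)},x\rangle\ge qQ_j/4>0$ for every $j$. Every test point satisfying (32) is then classified correctly. ∎
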